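# SVRG and SGD Are Nearly Optimal: Dimension-Free Complexity of Constrained Nonconvex Optimization under Bregman Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Euclidean norm, SPIDER and SpiderBoost find an $\epsilon$-stationary point with $O(n+n^{1/2}\epsilon^{-2})$ stochastic gradients for finite sums and $O(\epsilon^{-3})$ for online problems. We ask whether these rates hold, with no dependence on the dimension, in the general setting of mirror descent. There, each component is smooth in an arbitrary norm, the kernel is strongly convex in that norm, and stationarity is measured by the Bregman gradient mapping. We show that they do not. For randomized algorithms that query feasible points, and for large $n$, the optimal dimension-free finite-sum complexity is $\widetilde\Theta(n+n^{2/3}\epsilon^{-2})$, the rate of SVRG. For small $\epsilon$, the optimal online complexity is $\widetilde\Theta(\epsilon^{-4})$, the rate of SGD, even if samples may be reused and the noise is linear. The hard instances use only the Euclidean and Shannon-entropy kernels, on a specially constructed convex set whose dimension is at least exponential in the number of components.

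## 1 Introduction

We study the composite problem

$$\min_{x\in\mathcal X}\ \Psi(x):=f(x)+h(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{Q}$$

where $\mathcal X$ and $h$ are convex and the $f_i$ are smooth but possibly nonconvex. In the online version, $f=\mathbb E_\zeta f_\zeta$. The cost of an algorithm is its number of stochastic first-order oracle (SFO) calls.

In Euclidean geometry this cost is well understood. Proximal SGD needs $O(\epsilon^{-4})$ calls [8], and proximal SVRG needs $O(n+n^{2/3}\epsilon^{-2})$ [20]. The recursive estimator of SARAH [18] improves these bounds to $O(\epsilon^{-3})$ and $O(n+n^{1/2}\epsilon^{-2})$. This was shown by Fang et al. [6] for smooth problems and by Wang, Ji, Zhou, Liang and Tarokh [22] for composite problems. The finite-sum bound is optimal [19], and so is the online bound under mean-squared smoothness [1].

Wang et al. also state the improved rates for Prox-SpiderBoost with a kernel that is strongly convex in a generic norm, with the entropy and the $\ell_1$ norm as an example [22, Theorems 4 and 7]. Their proof uses a variance recursion from [6] that rests on Euclidean orthogonality. In other norms, such arguments lose a regularity constant of the dual space, which is of order $\log d$ for $\ell_1$ [11]. On an exponentially large domain this loss can erase the whole improvement. Two questions remain.

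First, can any algorithm reach the $n^{1/2}$ rate in general Bregman geometry without paying for the dimension?

- *We show that none can. For large $n$, every randomized algorithm that queries feasible points needs $\widetilde\Omega(n+n^{2/3}\epsilon^{-2})$ calls on some high-dimensional instance with individually smooth components (Theorem 2). A mirror version of SVRG matches this bound in every norm (Theorem 1). So $2/3$ is the optimal dimension-free exponent.*

Second, does smoothness of the samples still allow an online algorithm to beat SGD?

- *We show that the dimension-free gain is at most polylogarithmic. For small $\epsilon$, every such algorithm needs $\widetilde\Omega(\epsilon^{-4})$ calls, even when each $f_\zeta-f$ is linear and samples can be reused (Theorem 3). On these instances, one sample gives every gradient difference exactly.*

In particular, Theorems 4 and 7 of [22] fail if smoothness, variance and stationarity are measured in the general norm of the kernel. The Euclidean results of [22] are unaffected.

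**Table 1.** Dimension-free SFO complexity. Tildes hide logarithms of the problem parameters, but not of the dimension.

| Geometry | Result | Finite-sum | Online |
|---|---|---|---|
| Euclidean | Prox-SpiderBoost [22] | $O(n+n^{1/2}\epsilon^{-2})$ | $O(\epsilon^{-3})$ |
| Euclidean | Lower bounds [19, 1] | $\Omega(n+n^{1/2}\epsilon^{-2})$ | $\Omega(\epsilon^{-3})$ (mean-squared smooth) |
| Any norm and kernel | Theorem 1 (online: also [7]) | $O(n+n^{2/3}\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
| Euclidean–entropy | **Theorems 2 and 3** | $\widetilde\Omega(n+n^{2/3}\epsilon^{-2})$ | $\widetilde\Omega(\epsilon^{-4})$ |

### 1.1 Related Work

**Variance reduction for nonconvex optimization:** SVRG [10] was analyzed for nonconvex composite problems in [20, 15]. Recursive estimators were developed in [18, 6, 22, 14]. Our finite-sum algorithm uses the minibatch schedule of [20].

**Nonconvex mirror descent:** The stationarity measure we use comes from [8]. Fatkhullin and He [7] proved the $\epsilon^{-4}$ rate for general kernels without minibatches. Variance-reduced mirror methods were studied in [12], under a conditioning assumption on the kernel in [23], and with a smoothness constant of the dual norm in [17]. Our results show that beating SVRG or SGD requires some such additional dependence on the geometry. Controlling minibatch noise through a smooth conjugate function, as we do in Lemma 1, is a standard device; see [11, 4].

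**Lower bounds:** We hide directions by random embeddings, following [3, 1]. Euclidean finite-sum lower bounds appear in [6, 24, 19]. Like Peng, Tang and Jia [19], we spread a weak signal over many components to keep each one smooth. The plan of identifying the samples an algorithm has used, and then making them useless, comes from fingerprinting attacks in privacy and adaptive data analysis [2, 5, 9, 21]. Livni [16] brought such attacks to gradient estimation in convex optimization. Our contribution is to carry out such an attack inside one fixed smooth objective, whose gradients do not reveal how to evade it.

## 2 Upper Bounds under Bregman Geometry

### 2.1 Preliminaries

Fix a finite-dimensional space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $\mathcal X$ be closed and convex, and let $h$ be closed, convex and finite on $\mathcal X$. The kernel $\omega$ is continuous and $1$-strongly convex on $\mathcal X$. Its Bregman distance is $V(x',x)=\omega(x')-\omega(x)-\langle\nabla\omega(x),x'-x\rangle$. With the stepsize $\eta=1/(2L)$ of [22], define

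$$T(x,v)=\arg\min_{x'\in\mathcal X}\Big\{\langle v,x'\rangle+h(x')+\tfrac1\eta V(x',x)\Big\},\qquad G(x)=\frac{x-T(x,\nabla f(x))}{\eta}.$$

As usual, $\omega$ is differentiable at the initial point $x_0$ and at the points returned by $T$. The goal is an output $\hat x\in\mathcal X$ with $\mathbb E\|G(\hat x)\|\le\epsilon$.

**Assumption 1.** $\Psi(x_0)-\inf_{\mathcal X}\Psi\le\Delta$, and every component satisfies $\|\nabla f_i(x)-\nabla f_i(x')\|_*\le L\|x-x'\|$ on $\mathcal X$.

**Assumption 2** (online problem only). $\mathbb E_\zeta\|\nabla f_\zeta(x)-\nabla f(x)\|_*^2\le\sigma^2$ on $\mathcal X$.

An SFO call chooses a component $i$ and a point $x\in\mathcal X$, and returns $f_i(x)$ and $\nabla f_i(x)$. Online, the component is a fresh sample or any earlier one. Algorithms know $\mathcal X,h,\omega$ and the norm. They may be randomized and adaptive, with unlimited computation, and have a fixed budget of calls. We assume $L\Delta\ge8\epsilon^2$ throughout.

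### 2.2 Mirror-SVRG and Oracle Complexity

> **Algorithm 1: Mirror-SVRG.** Input: $x_0$ and integers $q,K,|S|$.
> For $k=0,\dots,K-1$:
> 1. If $q$ divides $k$, set $\tilde x=x_k$ and compute $\nabla f(\tilde x)$.
> 2. Draw $|S|$ indices with replacement and set $v_k=\nabla f(\tilde x)+\frac1{|S|}\sum_{i\in S}[\nabla f_i(x_k)-\nabla f_i(\tilde x)]$.
> 3. Set $x_{k+1}=T(x_k,v_k)$.
>
> Output $\hat x$ chosen uniformly from $x_0,\dots,x_{K-1}$.

Mirror-SGD is the same method with no anchor $\tilde x$ and with $v_k$ a fresh minibatch gradient.

**Theorem 1.** *Let Assumption 1 hold. Mirror-SVRG with $q=\lceil n^{1/3}\rceil$, $|S|=4q^2$ and $K=\lceil4L\Delta/\epsilon^2\rceil$ achieves $\mathbb E\|G(\hat x)\|\le\epsilon$ with $O(n+n^{2/3}L\Delta/\epsilon^2)$ SFO calls. Under Assumptions 1 and 2, Mirror-SGD achieves this with $O(L\Delta/\epsilon^2+\sigma^2L\Delta/\epsilon^4)$ calls. The constants are absolute.*

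The proof never bounds the dual norm of the minibatch error. It uses instead that the error is centered given the current iterate. A recursive estimator lacks this property, because the current iterate depends on its past errors.

## 3 Lower Bound for Finite-Sum Optimization

### 3.1 Oracle Complexity

Our instances combine the two kernels given as examples in [22]. A *Euclidean–entropy problem* has $h=0$, variables $x=(x^0,\pi_1,\dots,\pi_E)$, and

$$\|x\|^2=\|x^0\|_2^2+\sum_j\|\pi_j\|_1^2,\qquad \omega(x)=\tfrac12\|x^0\|_2^2+\lambda\sum_{j,c}\pi_{j,c}\log\pi_{j,c}.$$

Its feasible set is compact and convex, and on it $\pi_j>0$ and $\|\pi_j\|_1\le\lambda$. By Cauchy–Schwarz, $\omega$ is $1$-strongly convex there.

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $L\Delta\ge8\epsilon^2$. Suppose an algorithm with feasible queries achieves $\mathbb E\|G(\hat x)\|\le\epsilon$ on all Euclidean–entropy problems, of all dimensions, that have $n$ components and satisfy Assumption 1. Then its SFO budget is at least*

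$$c_0\Big(n+\frac{n^{2/3}}{\log^{84}n}\cdot\frac{L\Delta}{\epsilon^2}\Big).$$

This matches Theorem 1 up to the logarithm, whose power we have not tried to reduce.

### 3.2 Design of the Hard Instance

To make progress, the algorithm must solve a sequence of mean-estimation problems, each needing about $m^2$ components. Solving one selects the next problem, in which the components just used carry no information. After about $n/m^2$ problems, a constant fraction of all components must have been queried.

The entropy makes this possible. The data for all potential problems sit in disjoint coordinates of one linear function of $\pi$, whose $\ell_\infty$ norm is at most $m$. Convex constraints tie $\pi$ to the Euclidean variables, so that a mirror step can always move on the coordinates of the current problem.

For finite sums, a full pass reveals this linear function, so a new one must then be switched on. Doing so smoothly takes a distance $m$ and uses $m$ units of the objective gap. A stage therefore costs $\Omega(n)$ calls and uses about $n/m^2+m$ units of gap. The choice $m=n^{1/3}$ gives $n^{2/3}$ calls per unit.

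The main difficulty is to identify the used components with bounded curvature and without exposing the others. We do this in $O(\log n)$ levels. The first half removes the signal that the components share. The second half takes repeated tensor squares, turning weights on components into weights on long lists of components.

## 4 Lower Bound for Online Optimization

In the online problem the population may be as large as we like, so a single stage suffices.

**Theorem 3.** *There are absolute constants $c_0,C>0$ with the following property. Put $Z=\sigma^2L\Delta/\epsilon^4$, and assume $\min\{\sigma/\epsilon,\ L\Delta/\epsilon^2\}\ge C\log^{84}(2+Z)$. Suppose an algorithm with feasible queries achieves $\mathbb E\|G(\hat x)\|\le\epsilon$ on all online Euclidean–entropy problems, of all dimensions, that satisfy Assumptions 1 and 2. Then its SFO budget is at least $c_0Z/\log^{144}Z$. This remains true if each $f_\zeta-f$ is required to be linear with dual norm at most $\sigma$.*

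For fixed $L,\Delta,\sigma>0$, the hypothesis holds for all small $\epsilon$. In Euclidean geometry, linear noise is easy to handle. One batch of $O(\sigma^2/\epsilon^2)$ samples estimates $\nabla f(x_0)$, exact differences carry this estimate to every other point, and $O(\epsilon^{-2})$ calls suffice in total. Theorem 3 shows that the change of geometry raises this to $\widetilde\Theta(\epsilon^{-4})$.

## 5 Conclusion

We determined, up to logarithms, the dimension-free complexity of making the Bregman gradient mapping small with feasible queries, for large $n$ and small $\epsilon$. SVRG is nearly optimal for finite sums, and SGD is nearly optimal online. The lower bounds are asymptotic, and they rely on a designed constraint set of very large dimension. They leave open the smallest dimension in which the separation occurs, and whether it occurs without constraints.

# Technical Proofs

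## A Analysis of Mirror-SVRG and Mirror-SGD (Proof of Theorem 1)

**Lemma 1.** *Fix $x$. Let $e=\sum_je_j$ be a sum of independent centered vectors with $\sum_j\mathbb E\|e_j\|_*^2\le s^2$, and let $x^+=T(x,\nabla f(x)+e)$. Then*

$$\mathbb E\Psi(x^+)\le\Psi(x)-\frac{\|G(x)\|^2}{4L}-\frac L2\,\mathbb E\|x^+-x\|^2+\frac{s^2}L.$$

*Proof.* Put $g=\nabla f(x)$ and

$$\varphi(v)=\max_{x'\in\mathcal X}\{\langle v,x-x'\rangle+h(x)-h(x')-V(x',x)/\eta\}.$$

The maximand is $1/\eta$-strongly concave and vanishes at $x'=x$. Hence $\varphi$ is convex and $\eta$-smooth for $\|\cdot\|_*$, with $\nabla\varphi(v)=x-T(x,v)$ and $\varphi(g)\ge\|G(x)\|^2/(4L)$. Smoothness of $f$ and the bound $V(x^+,x)/\eta\ge L\|x^+-x\|^2$ give

$$\Psi(x^+)\le\Psi(x)-\varphi(g+e)+\langle e,\nabla\varphi(g+e)\rangle-\tfrac L2\|x^+-x\|^2.$$

By convexity, the inner product is at most $\varphi(g+2e)-\varphi(g+e)$. Jensen's inequality gives $\mathbb E\varphi(g+e)\ge\varphi(g)$. Applying smoothness to one summand at a time gives $\mathbb E\varphi(g+2e)\le\varphi(g)+2\eta s^2$. These three bounds prove the lemma. ∎

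For Mirror-SVRG, apply Lemma 1 conditionally on the past, with $s^2=4L^2\|x_k-\tilde x\|^2/|S|$. Over one inner loop,

$$\sum_k\|x_k-\tilde x\|^2\le\frac{q^2}2\sum_k\|x_{k+1}-x_k\|^2.$$

Since $|S|=4q^2$, the last two terms of the lemma have a nonpositive expected sum. Thus $\mathbb E\|G(\hat x)\|^2\le4L\Delta/K\le\epsilon^2$, at a cost of $\lceil K/q\rceil n+2K|S|$ calls.

For Mirror-SGD, $s^2=\sigma^2/|S|$, so $\mathbb E\|G(\hat x)\|^2\le4L\Delta/K+4\sigma^2/|S|$. Take $K=\lceil8L\Delta/\epsilon^2\rceil$ and $|S|=1+\lfloor8\sigma^2/\epsilon^2\rfloor$. ∎

## B Analysis of the Hard Instance (Proofs of Theorems 2 and 3)

Both lower bounds follow from one normalized result.

**Theorem 4.** *There are absolute constants $n_0,L_0,C_0\ge1$ with the following property. Let $n\ge n_0$, $r=\lceil\log_2n\rceil$, $r^{30}\le m\le\sqrt{n/2}$, and let $E\ge1$ be an integer. For every algorithm making at most $E\lfloor n/4\rfloor$ feasible calls, there is a Euclidean–entropy problem with $n$ components that satisfies Assumption 1 with*

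$$L=L_0,\qquad\Delta=C_0\big(Enr^{24}/m^2+(E-1)m\big),$$

*and on which $\|G(\hat x)\|>r^{-30}$ with probability at least $3/4$. If $E=1$, each $f_i-f$ is linear with dual norm at most $2m$.*

Below, $O(\cdot)$ hides absolute constants, $o(1)$ refers to $n\to\infty$, and $n_0$ is chosen last.

### B.1 Construction

Set

$$B=\lfloor m^2/r^{24}\rfloor,\qquad D=\lfloor n/(2B)\rfloor,\qquad\kappa=1/(4\sqrt B),\qquad\mu=r^{-3}.$$

The instance has $E$ *stages*, each with its own copy of the variables and random maps below. We suppress the stage index.

**Names.** The estimation problems are indexed by the nodes of a tree of depth $D$, which we call *names*. Each name $A$ carries a set $I_A\subseteq[n]$, equal to $[n]$ at the root. If $A$ has depth less than $D$, we call it *inner*. Its children are then the pairs $(A,J)$, where the tuple $J\in I_A^{2^r}$ has at least $B$ distinct entries. Deleting the first $B$ distinct entries of $J$ from $I_A$ gives $I_{(A,J)}$. Thus $|I_A|\ge n/2\ge m^2$ for every name.

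Let $N$ be the number of inner names, and put $\delta=1/(n\log(N+2))$. Since $\log N=O(n^3)$, we have $\log(1/\delta)=O(r)$.

**Levels.** Each inner name $A$ has levels $\ell=0,\dots,2r$. A vector at level $\ell\le r$ is indexed by $I_A$. A vector at level $\ell>r$ is indexed by $I_A^{2^{\ell-r}}$. Level $\ell$ has the inner product

$$\langle p,p'\rangle_\ell=p\cdot p'+\alpha_\ell^2(\mathbf 1\cdot p)(\mathbf 1\cdot p'),\qquad\alpha_\ell=\begin{cases}2^{-\ell}/m,&\ell<r,\\0,&\ell\ge r.\end{cases}$$

Put $\kappa_\ell=\kappa$ for $\ell\le r$, and $\kappa_{\ell+1}=2\kappa_\ell^2$ for $\ell\ge r$. Define the compact convex set

$$\mathcal K_A=\big\{(p^0,\dots,p^{2r}):\ 0\le p^\ell\le\kappa_\ell,\ \ \|p^\ell\|_\ell\le1,\ \ p^{\ell+1}\le2p^\ell\text{ for }\ell<r\big\}.$$

Let $R(a,b)=\|a\|_2^2-\|(a-b)_+\|_2^2$. Its partial gradients are $2\min(a,b)$ and $2(a-b)_+$. For $a,b\ge0$ it is nondecreasing in every coordinate, and its $i$th summand lies in $[0,a_i^2]$. Consecutive levels are linked by

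$$\Gamma(p)=\sum_{\ell<r}\langle p^\ell,p^{\ell+1}\rangle_{\ell+1}+\sum_{r\le\ell<2r}R(2p^\ell\otimes p^\ell,\,p^{\ell+1}),$$

which is also coordinatewise nondecreasing for $p\ge0$.

**Hidden variables.** Each stage has:

- a *clock* $s\in[0,m]$, omitted in stage 1;
- for $1\le t\le D$, a vector $a_t\ge0$ indexed by the names of depth $t$, with $\|a_t\|\le1$ (the root has the constant $a_0=1$);
- a vector $b\ge0$ indexed by the inner names, with $\|b\|\le1$, whose part at depth $t$ is written $b_t$;
- for every inner name $A$, a vector $p_A\in b_A\mathcal K_A$.

Write $a_{A+}$ for the coordinates of $a$ at the children of $A$. Write $p_A^{\rm out}$ for the restriction of $p_A^{2r}$ to the tuples that define children.

Let $w$ collect the hidden variables of all stages, and let $\mathcal W$ be their compact convex domain. The inner product on $w$ is the direct sum of the level inner products and the standard ones on $s,a,b$. Gradients, adjoints and projections in $w$ refer to this inner product. Fix $\gamma>0$ so small that the functional $w\mapsto\gamma\,\mathbf 1\cdot w$ has norm at most $1/n$ and is at most $1$ on $\mathcal W$.

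**Decision variables.** Let $k$ be a large integer. Each stage has a vector $y_0\in\mathbb R^k$. For each inner name it also has $z_A\in\mathbb R$ and $u_A,y_A,\pi_A\in\mathbb R^k$. For $c\in[k]$, put

$$\tilde z_{A,c}=z_A/\sqrt k,\qquad\phi(z)_{A,c}=\delta(z_A^2+1/N)/k.$$

The set $\mathcal X$ is defined by the following convex constraints in each stage, with squares taken coordinatewise:

$$z\ge0,\quad\|z\|\le1,\quad0\le u\le\tilde z,\quad\|y_A\|\le16\sqrt r\,z_A,\quad\|y_0\|\le2(m+D+1),$$

$$\pi\ge u^2+\phi(z),\qquad\sum_A\max_c\pi_{A,c}\le2/k.$$

The last constraint gives $\|\pi\|_1\le2$. More generally, for every vector $v$,

$$|\langle v,\pi\rangle|\le2\max_A\|v_A\|_1/k.\tag{1}$$

Each stage's $\pi$ is an entropy block with $\lambda=2$. All other decision variables are Euclidean. The point $x_0$ has $z=u=y=0$ and $\pi=\phi(0)$.

**Random maps.** A *Gaussian map* into $\mathbb R^k$ has independent $\mathcal N(0,1/k)$ entries in an orthonormal basis of its domain. In each stage, draw independent Gaussian maps $U_0$ on $w_0:=(s,a,b)$, $U_A$ on $p_A$, and $M_A$ on level $0$ of $A$. Let $U$ be the block-diagonal map formed by all the $U_0$ and $U_A$. It maps $w$ into the space of $y$.

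Let $\operatorname{clip}$ truncate coordinates to $[-r,r]$, and let $\mathbf e_i$ denote a coordinate vector. Define

$$\xi_{i,A}=\frac{nm}{|I_A|}\operatorname{clip}(\sqrt k\,M_A\mathbf e_i)\ \text{ for }i\in I_A,\qquad\xi_{i,A}=0\ \text{ otherwise},\qquad\bar\xi=\frac1n\sum_i\xi_i.$$

**Objective.** Let $H(t)=\sqrt{1+t^2}$. Let $Q$ be the sum over stages of $Q_0+Q_1+\mu Q_2+\mu^3Q_3$, where

$$\begin{aligned}
Q_0&=-H\big(s+\|a_D^{\rm prev}\|^2\big),\\
Q_1&=\sum_{t=0}^{D-1}(1-\|a_{t+1}\|^2)(2-\langle a_t,b_t\rangle)+\tfrac12\|b\|^2,\\
Q_2&=\|z\|^2-R(b,z),\\
Q_3&=\sum_A\Big[-\langle u_A,M_Ap_A^0\rangle-b_A^2\Gamma(p_A/b_A)-R(p_A^{\rm out},a_{A+})\\
&\qquad\qquad+2z_Ab_A+r^{-2}(z_A+b_A)\sum_{\ell<r}\alpha_\ell\,\mathbf 1\cdot p_A^\ell\Big].
\end{aligned}$$

Here $a_D^{\rm prev}$ belongs to the preceding stage, $Q_0=0$ in stage 1, and the $\Gamma$ term is zero when $b_A=0$. Note that $Q$ is nonincreasing in every coordinate of $a$.

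For a large absolute constant $\Lambda$, set

$$\Phi(w;x)=Q+\gamma\,\mathbf 1\cdot w+\Lambda\big(\tfrac12\|w\|^2+\tfrac12\|y\|^2-\langle y,Uw\rangle\big).$$

Fix a smooth function $\rho_0:\mathbb R\to[0,1]$ that equals $0$ below $1/4$ and $1$ above $3/4$. Put $\rho=1$ in stage 1. In the other stages put $\rho=\rho_0(\langle y_0,U_0\mathbf e_s\rangle/m)$, where $\mathbf e_s$ is the clock coordinate. The components are

$$f_i(x)=\min_{w\in\mathcal W}\Phi(w;x)+\mu^2\sum_{\rm stages}\big[\langle2\cdot\mathbf 1-\rho\,\xi_i/r,\ \pi\rangle-2\langle\tilde z,u\rangle\big].\tag{2}$$

**A good event.** Put

$$d_A=\frac m{|I_A|}\mathbf 1,\qquad g_A=\sqrt k\,M_Ad_A,\qquad\theta=2\cdot\mathbf 1-\operatorname{clip}(g)/r.$$

Then $1\le\|d_A\|_0^2\le2$ and $1\le\theta\le3$. Let $\mathcal G$ be the event that, in all stages and for all inner names,

$$\|M_A\|\le2,\qquad\|U^*U-I\|\le\frac1{n(1+\max_{\mathcal W}\|w\|^2)},\tag{3}$$

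$$\frac1k\|\bar\xi_A-\operatorname{clip}(g_A)\|_1\le\frac1n,\qquad\frac1k\sum_c\frac{g_{A,c}}{\theta_{A,c}}\ge\frac1{5r}.\tag{4}$$

We claim that $\mathbb P(\mathcal G)\to1$ as $k\to\infty$. The domains of the maps do not depend on $k$, so the law of large numbers gives (3). The two averages in (4) have independent, identically distributed terms. The first has mean $O(me^{-r^2/4})=o(1/n)$.

For the second, $g=g_{A,c}$ is a centered Gaussian with variance in $[1,2]$. Writing $\hat g=\operatorname{clip}(g)$ and using symmetry,

$$\mathbb E\frac g{2-\hat g/r}=\mathbb E\frac{g\hat g/r}{4-\hat g^2/r^2}\ge\frac{1-o(1)}{4r}.$$

This proves the claim.

### B.2 Auxiliary Lemmas

**Lemma 2** (regularity). *For every $x$, the function $\Phi(\cdot\,;x)$ has a unique minimizer $w(x)$ on $\mathcal W$. On $\mathcal G$, the components (2) have the smoothness, gap and noise properties stated in Theorem 4, with $L_0\ge\Lambda$.*

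*Proof.* The set $\mathcal K_A$ has radius $O(\sqrt r)$. Each level occurs in at most two terms of $\Gamma$. So on $\mathcal K_A$ we have $\Gamma=O(r)$ and $\|\nabla\Gamma\|=O(\sqrt r)$, and $\nabla\Gamma$ is $O(1)$-Lipschitz.

The gradient of $b^2\Gamma(p/b)$ in $(p,b)$ is $b\,\Theta(p/b)$, where $\Theta(p)=(\nabla\Gamma(p),\,2\Gamma(p)-\langle\nabla\Gamma(p),p\rangle)$. The map $\Theta$ is bounded by $O(r)$ and is $O(\sqrt r)$-Lipschitz. Also,

$$b'\|p/b-p'/b'\|\le\|p-p'\|+O(\sqrt r)|b-b'|.$$

Hence this gradient is $O(r)$-Lipschitz, and it extends by zero to $b=0$.

Every other term of $Q$ has an $O(1)$-Lipschitz gradient on $\mathcal G$, and each variable occurs in $O(1)$ terms. Since $\mu^3r\le1$, the gradient of $Q$ is $O(1)$-Lipschitz. The random maps occur only in terms that are linear in $w$. So for large $\Lambda$, the function $\Phi$ is $1$-strongly convex in $w$ for every realization.

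It follows that $w(x)$ is $O(1)$-Lipschitz on $\mathcal G$. By Danskin's theorem [13], the minimum in (2) has gradient $\nabla_x\Phi(w(x);x)$, which is therefore $O(1)$-Lipschitz.

The form $\langle\mu^2\xi_i/r,\pi\rangle$ has $\ell_\infty$ norm at most $m$ and absolute value at most $2m$. The first two derivatives of $\rho$ are $O(1/m)$ and $O(1/m^2)$. Their product thus has an $O(1)$ Hessian in the norm of one stage. Summing over stages proves smoothness. When $E=1$ we have $\rho=1$, which gives the claim on $f_i-f$.

By (1) and (4), the bracket in (2), averaged over $i$, is $O(1)$ in each stage. Taking $w=0$ gives $f(x_0)\le2ED+O(E)$. For a lower bound, $Q_0\ge-m-2$, $Q_1\ge0$ and $\mu Q_2+\mu^3Q_3\ge-O(1)$. The last term of $\Phi$ is at least $\frac\Lambda2(\|w\|^2-\|Uw\|^2)\ge-\Lambda$. Since $1\le D\le nr^{24}/m^2$, the gap bound follows. ∎

We next describe what an algorithm can know. A *state* is a pair $(j,S)$ with $j\in[E]$, $S\subseteq[n]$ and $|S|\le n/4$. The *known indices* are $[n]$ in stages before $j$, the set $S$ in stage $j$, and none in later stages. A tuple or name is *known* if all indices occurring in it are known. A name of depth $D$ involves at least $DB>n/4$ distinct indices. Therefore

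$$\text{no name of depth }D\text{ is known in stage }j\text{ or later.}\tag{5}$$

The *known coordinates* of $w$ are:

- the clocks of the stages up to $j$;
- $a_A$ and $b_A$ for known names $A$;
- the coordinates of $p_A$, for known $A$, whose index or tuple is known.

Let $P$ be the orthogonal projection onto their span. For every inner name $A$, known or not, let $P_A$ project level $0$ orthogonally onto the span of the known indices. Call $x\in\mathcal X$ *blind* if

$$\|(I-P)U^*y\|^2+\sum_{\rm stages}\sum_A\|(I-P_A)M_A^*u_A\|_0^2\le\gamma'^2,\qquad\gamma':=\frac\gamma{4(\Lambda+1)(n+1)}.\tag{6}$$

**Lemma 3** (locality). *On $\mathcal G$, every blind $x$ satisfies $w(x)=Pw(x)$.*

*Proof.* Take $w\in\mathcal W$ with $w^\perp:=w-Pw\ne0$. We construct a point of $\mathcal W$ at which $\Phi$ is smaller.

*Step 1: the projection.* Consider level $\ell$ of a known name. Let $\nu$ be the number of its known coordinates, and let $\Sigma$ be the sum of its unknown coordinates. Then $P$ deletes the unknown coordinates and adds

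$$\beta=\frac{\alpha_\ell^2\Sigma}{1+\alpha_\ell^2\nu}$$

to each known one. Indeed, the resulting difference is orthogonal to every known coordinate vector. The sum of the coordinates at this level decreases by $\Sigma/(1+\alpha_\ell^2\nu)$, which equals $\beta/\alpha_\ell^2$ when $\ell<r$.

On all other blocks, $P$ simply deletes the unknown coordinates. Coordinate vectors have norm at most $2$, so $\|w^\perp\|$ is at most twice the sum of all unknown coordinates. Hence

$$\mathbf 1\cdot w^\perp\ge\frac{\|w^\perp\|}{2(n+1)}.\tag{7}$$

The point $Pw$ is nonnegative and satisfies all the norm constraints. It also satisfies $p^{\ell+1}\le2p^\ell$, because $\alpha^2/(1+\alpha^2\nu)$ increases with $\alpha$. It can violate only the caps $p_A^\ell\le\kappa b_A$ for $\ell<r$. Truncating at these caps gives a point $w'\in\mathcal W$.

*Step 2: from $w$ to $Pw$.* We bound the increase of each term of $Q$.

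- If the clock is known, $Q_0$ increases by at most $\|(a_D^{\rm prev})^\perp\|^2$. Otherwise $a_D^{\rm prev}$ is entirely unknown by (5), and the increase is at most $s^2+\|a_D^{\rm prev}\|^2$.
- $Q_1$ increases by at most $2\|a^\perp\|^2+\|a^\perp\|\|b^\perp\|$, and $Q_2$ by at most $\|b^\perp\|^2$.
- For an unknown name, the summand of $Q_3$ becomes zero. It was at least $-O(r)b_A^2$, because $\langle u_A,M_Ap_A^0\rangle\le2z_Ab_A$.
- For a known name, the tensor link from level $\ell$ loses at most $8\|(p_A^\ell)^\perp\|^2$. The output link loses at most $\|(p_A^{2r})^\perp\|^2$.

For the bilinear links of a known name, let $P_\ell$ be the projection at level $\ell$. Step 1 gives $P_\ell p^\ell\ge P_{\ell+1}p^\ell$ coordinatewise. Therefore

$$\begin{aligned}\langle p^\ell,p^{\ell+1}\rangle_{\ell+1}-\langle P_\ell p^\ell,P_{\ell+1}p^{\ell+1}\rangle_{\ell+1}&\le\langle(I-P_{\ell+1})p^\ell,(I-P_{\ell+1})p^{\ell+1}\rangle_{\ell+1}\\&\le\|(p^\ell)^\perp\|_\ell\,\|(p^{\ell+1})^\perp\|_{\ell+1},\end{aligned}$$

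where the last step uses $\|\cdot\|_{\ell+1}\le\|\cdot\|_\ell$.

With their weights, all these losses total $O(\|w^\perp\|^2)$. For a large absolute $\Lambda$, they are covered by the decrease $\frac\Lambda2\|w^\perp\|^2$ of the quadratic term.

By (6), the terms $-\Lambda\langle y,Uw\rangle$ and $-\mu^3\langle u_A,M_Ap_A^0\rangle$ for known $A$ increase by at most $(\Lambda+1)\gamma'\|w^\perp\|$ in total. By (7), the $\gamma$ term decreases by strictly more. Keeping the decrease of the last term of $Q_3$, and using $1/\alpha_\ell\ge m$, we obtain

$$\Phi(Pw)<\Phi(w)-r^{-11}m\sum_{A\text{ known}}\ \sum_{\ell<r}(z_A+b_A)\beta_{A,\ell}.\tag{8}$$

*Step 3: from $Pw$ to $w'$.* Since $\|P_\ell p_A^\ell\|_2\le b_A$, at most $\kappa^{-2}=16B$ coordinates exceed the cap. Each exceeds it by at most $\beta_{A,\ell}$. As $16B\alpha_\ell^2\le1$, truncation moves this level by at most $6\sqrt B\,\beta_{A,\ell}$.

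Truncation does not increase the $\gamma$ term. Along the segment from $Pw$ to $w'$, the gradient of the rest of $\Phi$ in this level has norm $O(\sqrt r)(z_A+b_A)$. This uses the constraints on $u_A$ and $y_A$. Since $\sqrt B\le r^{-12}m$, the loss at this level is

$$O(r^{-11.5})\,m\,(z_A+b_A)\beta_{A,\ell}.$$

For large $n$, (8) covers these losses. So $\Phi(w')<\Phi(w)$. ∎

**Lemma 4** (no early stationary point). *On $\mathcal G$, let $x\in\mathcal X$, and suppose that $w(x)$ has $\|a_D\|<1$ in some stage. Then $\|G(x)\|>r^{-30}$.*

*Proof.* Suppose instead that $\|G(x)\|\le r^{-30}$, and write $w=w(x)$. Put $\varrho=\Lambda(w-U^*y)+\gamma\nabla(\mathbf 1\cdot w)$. Optimality of $w$ gives

$$\langle\nabla_wQ+\varrho,\ d\rangle\ge0\quad\text{for every feasible direction }d.\tag{9}$$

*Step 1: the clock.* In each stage, the mirror step in $y_0$ is a separate Euclidean projection onto a ball that contains $U_0w_0$. By (1) and (4), the gradient in $y_0$ is $\Lambda(y_0-U_0w_0)+O(1/m)$. Since $\eta\Lambda\le1$, the point $y_0-\eta\Lambda(y_0-U_0w_0)$ lies in the ball. Nonexpansiveness of the projection gives $\|y_0-U_0w_0\|=O(r^{-30})$. By (3), the $w_0$ block of $\varrho$ therefore satisfies

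$$\|\varrho_0\|=O(r^{-30}).\tag{10}$$

From now on we work in the first stage with $\|a_D\|<1$. If this is not stage 1, then $\partial_sQ=-H'(s+1)\le-1/\sqrt2$. So (9) and (10) force $s=m$, and $\langle y_0,U_0\mathbf e_s\rangle\ge m-1$. In either case $\rho=1$ in this stage.

*Step 2: a test inequality.* The mirror step also acts separately on the block $v=(z,u,(y_A)_A,\pi)$. Let $\mathcal L(v')$ be $\langle\nabla_vf(x),v'-v\rangle$ with $\bar\xi$ replaced by $\operatorname{clip}(g)$. By (1) and (4), the replacement changes the value by $O(1/n)$.

The modified gradient has dual norm $O(\sqrt r)$, so the mirror step $v^+$ has $\mathcal L(v^+)\ge-O(r^{-29})$. Since $v^+$ minimizes the mirror model,

$$\mathcal L(v')+2L_0V(v',v)\ge-O(r^{-29})\quad\text{for every feasible }v'.\tag{11}$$

Let $y_A^\circ=\lambda_AU_Ap_A$, with $\lambda_A\in[0,1]$, be the projection of $U_Ap_A$ onto the ball of radius $16\sqrt r\,z_A$. As $\|U_Ap_A\|\le4\sqrt r\,b_A$, we may take $\lambda_A=1$ whenever $z_A\ge b_A/4$. The projection satisfies

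$$\langle y_A-U_Ap_A,\ y_A^\circ-y_A\rangle\le-\|y_A-y_A^\circ\|^2.$$

Apply (11) after moving every $y_A$ a fraction $\eta\Lambda$ of the way to $y_A^\circ$. This gives $\sum_A\|y_A-y_A^\circ\|^2=O(r^{-29})$. Hence the $p_A$ blocks of $\varrho$ have the form

$$\varrho_A=\Lambda(1-\lambda_A)p_A+\varrho_A',\qquad\sum_A\|\varrho_A'\|^2=O(r^{-28}).\tag{12}$$

*Step 3: the variables $a$ and $b$.* In (9), scale up all the $a_t$ with $\|a_t\|<1$. Every term of $Q$ is nonincreasing in $a$, and $2-\langle a_t,b_t\rangle\ge1$. So the derivative of $Q$ is at most $-2\sum_{\|a_t\|<1}\|a_t\|^2$. By (10),

$$\sum_{t:\,\|a_t\|<1}\|a_t\|^2=O(r^{-60}).\tag{13}$$

Let $b_t^\circ=(1-\|a_{t+1}\|^2)a_t$, and let $b^*$ be the projection of $b^\circ$ onto the unit ball. Some $t$ has $\|a_t\|=1>\|a_{t+1}\|$, so $\|b^*\|=1-o(1)$.

Now move $(b,p)$ toward $(b^*,0)$ in (9). The term $Q_1$ contributes $\langle b-b^\circ,b^*-b\rangle\le-\|b-b^*\|^2$. The rest of $Q$ contributes $O(\mu+r\mu^3)$. By (10) and (12), $\varrho$ contributes at most $O(r^{-13})$. Thus

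$$\|b-b^*\|^2=O(\mu).\tag{14}$$

*Step 4: the variable $z$.* Put $\tau=r^{-14}$. The entropy part of $V$ is $2\,\mathrm{KL}(\pi',\pi)$, where $\mathrm{KL}(\pi',\pi)=\sum\pi\,\psi(\pi'/\pi)$ and $\psi(t)=t\log t-t+1$.

Let $\pi^*=\phi(b/2)$. The point $v^*=(b/2,\,0,\,(U_Ap_A)_A,\,\pi^*)$ is feasible. Take $v'=v+\tau(v^*-v)$. As a function of $z$, $Q_2$ is $2$-strongly convex with minimizer $b/2$. The $y_A$ contribute nonpositively to $\mathcal L(v')$. Hence

$$\mathcal L(v')\le-2\tau\mu\|z-b/2\|^2+O(\tau\mu^2).$$

We have $\pi^*/\pi\le N+1$ and $\|\pi^*\|_1\le2\delta$. Also $\psi(t)\le(t-1)^2$ and $\psi(1+t)\le t\log(1+t)$ for $t\ge0$. By convexity,

$$\mathrm{KL}(\pi',\pi)\le\tfrac12\mathrm{KL}((1-2\tau)\pi,\pi)+\tfrac12\mathrm{KL}(\pi+2\tau\pi^*,\pi)\le4\tau^2+2\delta\log(N+2).$$

The last term equals $2/n$, so $V(v',v)=O(r\tau^2)$. Then (11) gives

$$\|z-b/2\|^2=O(\mu).\tag{15}$$

*Step 5: the variable $u$.* Let $u^*=\tilde z/\theta$ coordinatewise, and let $\varsigma=\pi-u^2-\phi(z)\ge0$. Keep $z$ and $y$ fixed, and set

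$$u'=u+\tau(u^*-u),\qquad\pi'=u'^2+\phi(z)+(1-\tau)\varsigma.$$

This point is feasible, because $0\le u^*\le\tilde z$ and $\pi'\le(1-\tau)\pi+\tau(\tilde z^2+\phi(z))$. Completing the square gives

$$\begin{aligned}\mathcal L(v')&\le\mu^2\langle\theta,\ (u'-u^*)^2-(u-u^*)^2\rangle+O(\tau\mu^3)\\&\le-\tau\mu^2\|u-u^*\|^2+O(\tau\mu^3).\end{aligned}$$

Each coordinate of $\sqrt\pi$ is the Euclidean norm of $(u,\sqrt\phi,\sqrt\varsigma)$ at that coordinate. So

$$\|\sqrt{\pi'}-\sqrt\pi\|_2^2\le\|u'-u\|^2+\tau^2\|\varsigma\|_1=O(\tau^2).$$

Moreover, $\pi'/\pi\le1+1/\delta$, and $\psi(t)\le9(1+\log_+t)(\sqrt t-1)^2$. Since $\log(1/\delta)=O(r)$, we again have $V(v',v)=O(r\tau^2)$. Then (11) gives

$$\|u-u^*\|^2=O(\mu).\tag{16}$$

*Step 6: choosing a name.* We claim that some inner name $A$, of depth $t$ say, has $b_A>0$ and satisfies:

1. $b_A^*>0$, and hence $\|a_{t+1}\|<1$;
2. $b_A/4\le z_A\le b_A$;
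3. $\|u_A-u_A^*\|\le b_A/(100r)$;
4. $\varrho_A'$, $a_{A+}$ and the $a_{A+}$ block of $\varrho_0$ all have norm at most $r^{-12}b_A$.

Give name $A$ the weight $b_A^2$. The total weight is $1-o(1)$. By (14), (15) and (16), the names violating conditions 1, 2 and 3 have weights $O(\mu)$, $O(\mu)$ and $O(r^2\mu)$. By (10), (12) and (13), those satisfying 1 but violating 4 have weight $O(r^{-4})$. All these weights are $o(1)$, which proves the claim.

Fix such a name and put $p=p_A/b_A\in\mathcal K_A$. Condition 2 gives $\varrho_A=\varrho_A'$. Let $d\ge0$ be a feasible direction at $p$ supported on a single level $\ell$. Divide (9) by $\mu^3b_A$, and use $\alpha_\ell\mathbf 1\cdot d\le\|d\|_\ell$ and the monotonicity of the output link. This gives

$$1_{\{\ell=0\}}\langle u_A/b_A,\,M_Ad\rangle+\langle\nabla\Gamma(p),d\rangle\le3r^{-2}\|d\|_\ell.\tag{17}$$

Every link in $\Gamma$ contributes nonnegatively to the left side.

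*Step 7: level $0$.* Suppose $\|p^0\|_0<1$. Obtain $d$ from $d_A$ by deleting the coordinates where $p^0=\kappa$, of which there are at most $16B$. This direction is feasible, with $\|d\|_0\le\sqrt2$ and $\|d-d_A\|_0\le6\sqrt B/m\le6r^{-12}$.

By (4), $\langle u_A^*,M_Ad_A\rangle\ge z_A/(5r)$. Conditions 2 and 3 then give

$$\langle u_A/b_A,\,M_Ad\rangle\ge\frac1{20r}-\frac{2\sqrt2}{100r}-12r^{-12}\ge\frac1{50r}.$$

This contradicts (17) for large $n$. So $\|p^0\|_0=1$.

*Step 8: levels $1$ to $r$.* Let $\ell<r$ and $\bar p=\min(2p^\ell,\kappa)$. We first show that

$$\|\bar p\|_{\ell+1}\ge\|p^\ell\|_\ell-2\sqrt B/m.\tag{18}$$

We have $\|\bar p\|_2\ge\|p^\ell\|_2$. The scalar inequality $(2t-\kappa)_+\le t^2/\kappa$ gives $\mathbf 1\cdot\bar p\ge2\,\mathbf 1\cdot p^\ell-4\sqrt B$. For $\ell+1<r$, these two facts prove (18), since $\alpha_{\ell+1}=\alpha_\ell/2\le1/(2m)$. For $\ell+1=r$, use instead $\alpha_\ell\mathbf 1\cdot p^\ell\le2^{1-r}\sqrt n/m\le2/m$.

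If $\|p^{\ell+1}\|_{\ell+1}<1$, the direction $d=\bar p-p^{\ell+1}$ is feasible, and $0\le d\le2p^\ell$. By (17),

$$\tfrac12\|d\|_{\ell+1}^2\le\langle p^\ell,d\rangle_{\ell+1}\le3r^{-2}\|d\|_{\ell+1}.$$

Together with (18), this gives $\|p^{\ell+1}\|_{\ell+1}\ge\|p^\ell\|_\ell-7r^{-2}$. The same bound is trivial if $\|p^{\ell+1}\|_{\ell+1}=1$. Hence $\|p^r\|\ge1-7/r\ge3/4$.

*Step 9: levels $r+1$ to $2r$.* Let $r\le\ell<2r$. Suppose that $\|p^\ell\|\ge3/4$ and $\|p^{\ell+1}\|<1$. The direction $d=(2p^\ell\otimes p^\ell-p^{\ell+1})_+$ is feasible, because $\kappa_{\ell+1}=2\kappa_\ell^2$. Its norm is at least $9/8-1=1/8$. But (17) gives $2\|d\|^2\le3r^{-2}\|d\|$, a contradiction. By induction, $\|p^{2r}\|=1$.

*Step 10: the children.* Each coordinate of $p^{2r}$ has square at most $\kappa_{2r}^2\le(4B)^{-2^r}$. At most $2^nB^{2^r}$ tuples have fewer than $B$ distinct entries. Since $2^r\ge n$, their total squared mass is at most $2^{-n}$. Thus $\|p_A^{\rm out}\|\ge3b_A/4$.

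By condition 4, $d=(p_A^{\rm out}-a_{A+})_+$ has norm at least $b_A/2$. By condition 1, it is a feasible direction for $a_{A+}$. Every term of $Q$ is nonincreasing in $a$, so (9) gives

$$2\mu^3\|d\|^2\le r^{-12}b_A\|d\|.$$

This implies $r^{-9}\le r^{-12}$, which is the final contradiction. ∎

### B.3 Proof of Theorem 4

Pad the algorithm to exactly $E\lfloor n/4\rfloor$ calls, and split them into $E$ consecutive phases of equal length. Start in the state $(1,\emptyset)$. When a call is made in phase $j$, move to the state $(j,S)$, where $S$ consists of the indices called in this phase, including the current one.

The ranges of $P$ and of the $P_A$ only grow. Call the restrictions of $U$ and the $M_A$ to these ranges the *revealed data*.

We answer each call with a simulated oracle. It uses formula (2), but it minimizes only over $w\in\mathcal W$ with $w=Pw$, and it sets $\rho=0$ in the stages after $j$. Its values and gradients depend only on the revealed data. Indeed, in the stages up to $j$, the clock is known and the called index is known.

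Condition on the algorithm's random seed and on the data revealed so far. On the orthogonal complements of the revealed subspaces, the maps are still independent Gaussian maps. This follows by induction, because each newly revealed subspace is chosen as a function of the earlier data.

The next query point, or the output, is fixed by this conditioning. Its Euclidean blocks are bounded independently of $k$. So the left side of (6) has conditional mean at most $C(n,m,E)/k$. The threshold $\gamma'$ does not depend on $k$. By Markov's inequality and a union bound, for large $k$ the following holds with probability at least $3/4$: $\mathcal G$ occurs, and every query and the output are blind when chosen. Blindness persists when the state grows.

On this event, the simulated answers are the true ones. Lemma 3 shows that restricting the minimum changes neither its value nor its gradient. In the stages after $j$, (6) gives $|\langle y_0,U_0\mathbf e_s\rangle|\le\gamma'<m/4$, so $\rho$ vanishes near the query. The true and simulated runs therefore coincide.

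At the output, Lemma 3 and (5) give $a_D=0$ in stage $E$. Lemma 4 then gives $\|G(\hat x)\|>r^{-30}$. By averaging, some realization of the maps in $\mathcal G$ has this property with probability at least $3/4$ over the seed. Lemma 2 supplies the remaining claims. ∎

### B.4 Proof of Theorem 2

We rescale an instance of Theorem 4. With $\chi=2L_0\epsilon r^{30}/L$, replace $\mathcal X$, $\omega$ and $f_i$ by

$$\chi\mathcal X,\qquad\chi^2\omega(\cdot/\chi),\qquad(L/L_0)\chi^2f_i(\cdot/\chi).$$

Up to a linear term, which does not affect $V$, the new kernel is Euclidean–entropy with $\lambda=2\chi$. The new components are $L$-smooth. Gradients and $G$ are multiplied by $2\epsilon r^{30}$, and the gap is multiplied by $4L_0\epsilon^2r^{60}/L$. In particular, an algorithm within the budget of Theorem 4 has $\mathbb E\|G(\hat x)\|\ge3\epsilon/2$.

Take $m=n^{1/3}$, which is admissible for large $n$, and

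$$E=\Big\lfloor\frac{L\Delta}{8C_0L_0\,n^{1/3}r^{84}\epsilon^2}\Big\rfloor.$$

If $E\ge1$, the rescaled gap is at most $\Delta$. More than $E\lfloor n/4\rfloor$ calls are then needed, which is the stated bound.

If $E=0$, it suffices to prove a bound of $\Omega(n)$. Use the Euclidean kernel on $[-8\epsilon/L,\,8\epsilon/L]$, with $x_0=0$ and

$$f_i(x)=\tfrac L2x^2-4n\epsilon\,\iota\,1_{\{i=i^*\}}\,x,$$

where the index $i^*$ and the sign $\iota$ are independent and uniform. The gap is $8\epsilon^2/L\le\Delta$, and $G(x)=Lx-4\epsilon\iota$. An algorithm with at most $n/2$ calls misses $i^*$ with probability at least $1/2$. On that event its output is independent of $\iota$. Hence $\mathbb E|G(\hat x)|\ge2\epsilon$. ∎

### B.5 Proof of Theorem 3

Put $\bar r=\lceil\log_2Z\rceil$, and take

$$E=1,\qquad m=\frac\sigma{4\epsilon\bar r^{30}},\qquad n=\Big\lfloor\frac{m^2L\Delta}{4C_0L_0\,\epsilon^2\bar r^{84}}\Big\rfloor.$$

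Then $n\le Z$, so $r\le\bar r$. For a large enough constant $C$, the hypothesis of Theorem 3 gives $m\ge\bar r^{30}$ and $n\ge\max\{2m^2,n_0\}$. So Theorem 4 applies.

Rescale as in Section B.4, and let $\zeta$ be uniform on $[n]$. The gap is at most $4C_0L_0\epsilon^2r^{84}n/(Lm^2)\le\Delta$. Each $f_\zeta-f$ is linear, with dual norm at most $4m\epsilon r^{30}\le\sigma$.

An online algorithm, even one that reuses samples, is a special case of an algorithm that chooses its indices. It therefore needs more than $\lfloor n/4\rfloor=\Omega(Z/\log^{144}Z)$ calls. ∎
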